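# The Scan over Significant Chains: Null Distribution, Detection Boundary and Sublinear Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find a filament in a Gaussian image with $N$ pixels, Ni, Cao and Huo discard the pixels below a threshold and maximize the standardized sum over the chains that remain. We ask how this maximum is distributed in pure noise. We prove a Gumbel limit law, for every threshold when the number of rows is fixed and for every subcritical threshold in wide images. The maximum grows like $\kappa\sqrt{2\log N}$, with $\kappa>1$ as soon as there are two rows. The critical value originally proposed therefore has a false alarm probability tending to one. We give the correct critical value and the exact detection boundary of the corrected test in wide images. We also show that, under the null hypothesis, reading order $N/\log N$ pixels is necessary and sufficient to carry out the test.

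## I. Introduction

A detector can be used only when we know how large its statistic becomes in pure noise. For scans over parametric families this is well understood. In [1], the authors obtain a Gumbel law for the largest standardized sum of Gaussian variables over an interval, and [2] treats rectangles. For non-Gaussian sequences, the growth rate is found in [3] and the limit law in [4].

Filaments are harder, because there are exponentially many of them. A common remedy is to keep only the significant pixels, those above a threshold, and to use the longest significant run [5]. In [6], the authors find the limiting distribution of its length when the number of rows is fixed. Its growth rate in wide images is given in [7]. In [8], the authors study a scan over the connected components of a thresholded lattice. They obtain the first-order behavior under the null hypothesis and, for paths, detection bounds that do not match.

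In [9], Ni, Cao and Huo combine the longest run with a new statistic $X_s^*$, the largest standardized sum over all significant chains. They state that $X_s^*\le\sqrt{2(1+\delta_2)\log N}$ with high probability in pure noise, for every $\delta_2>0$. This would mean that searching over all these chains costs no more, to first order, than searching over single pixels. To our knowledge, the distribution of $X_s^*$ has not been studied.

In this paper, we obtain three results. First, we prove a Gumbel law for $X_s^*$, which shows that the bound above is false. Second, we find the exact worst-case detection boundary of each step of the corrected algorithm in wide images. This is the boundary of the algorithm, since other tests can detect weaker signals [10], [11]. Third, we lower the expected cost in pure noise from $O(N\log N)$ to $O(N/\log N)$ and prove that this order is optimal.

The limit law has the same form as the logarithmic case of [4], which concerns sums of independent variables. Here overlapping chains compete, and the weight of the winner is not such a sum. We cut the winning chain into independent pieces, following the renewal approach to subcritical percolation [12]. The pieces are short because conditioning a chain to be the heaviest one between its ends can only lower the surrounding pixels.

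Section II sets out the model and the algorithm. The main results are in Section III, and Section IV evaluates the constants in an example. The proofs are collected in the Appendix.

## II. Statistical model

### A. Model and notations

Let $\mathcal S$ be an array with $m$ rows and $n$ columns, and let $N=mn$. Fix an integer $C\ge1$. A *chain* $\gamma$ is a sequence of nodes in consecutive columns whose successive rows differ by at most $C$. Its length $|\gamma|$ is its number of nodes.

Under $\mathbb H_0$, the pixel values $X_v$ are independent $N(0,1)$ variables. Under $\mathbb H_1$, a constant $\mu>0$ is added on an unknown chain $\mathcal L^0$. Probabilities refer to $\mathbb H_0$ unless stated otherwise.

Fix a threshold $x^*$, and put $p=1-\Phi(x^*)$ and $p_1=\Phi(\mu-x^*)$. A node is *significant* if $X_v>x^*$, and a chain is significant if all its nodes are. The *weight* and *score* of a chain are
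$$W(\gamma)=\sum_{v\in\gamma}X_v,\qquad X(\gamma)=W(\gamma)/\sqrt{|\gamma|}.$$
Let $X_s^*$ be the largest score, and $|L_0|$ the largest length, of a significant chain in $\mathcal S$.

Let $p_c$ be the critical probability for infinite significant chains in $\mathbb Z^2$. We consider two regimes, and in each we extend the noise to an infinite lattice $\mathbb V$.

- **(S)** $m\ge2$ is fixed, $n\to\infty$ and $0<p<1$. Here $\mathbb V=\{1,\dots,m\}\times\mathbb Z$.
- **(W)** $\min(m,n)/\log N\to\infty$ and $0<p<p_c$. Here $\mathbb V=\mathbb Z^2$.

The letters $c,K$ denote positive constants that may change from line to line. In both regimes,
$$\mathbb P(\text{a significant chain of length } r \text{ starts at } v)\le Ke^{-cr}.\tag{1}$$
In (S), this holds because each column is entirely insignificant with probability $(1-p)^m$. In (W), it is subcritical exponential decay [13], stated for this lattice in [7, Theorem 2.2 and Corollary 2.4]. By symmetry, (1) also holds for chains ending at $v$. The probability in (1) is $\rho^{r+o(r)}$, where $\rho<1$ is the constant of [6], [9] in (S) and is written $e^{-\phi(p)}$ in [7], [9] in (W).

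**Definition II.1.** A *geodesic* is a significant chain of $\mathbb V$ that has the largest weight among significant chains with the same end nodes.

Ties have probability zero, and every subchain of a geodesic is a geodesic. Let $\Gamma_k$ be the set of chains occupying columns $1,\dots,k$, required in (W) to start in row $0$. In (S), every sum over $\Gamma_k$ is understood to be divided by $m$, so that it is an average per starting node. Put
$$Z_k(z)=\sum_{\gamma\in\Gamma_k}\mathbb E\big[e^{zW(\gamma)};\ \gamma\text{ is a geodesic}\big],\qquad M(z)=\mathbb E[e^{zX_v};X_v>x^*]=e^{z^2/2}\Phi(z-x^*).$$
Let $\mathsf A$ be the $m\times m$ matrix $(1\{|i-i'|\le C\})$ in (S), and the number $2C+1$ in (W). Let $\lambda$ be its largest eigenvalue.

**Lemma II.2.** *The limit $\Lambda(\theta)=\lim_k k^{-1}\log Z_k(\theta)$ exists and is analytic on $\mathbb R$, with $\Lambda''>0$ and $\Lambda(0)=\log\rho$. For $\theta\ge0$,*
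$$\max\{2-p,\ \lambda(1-p)^{2C}\}\,M(\theta)\le e^{\Lambda(\theta)}\le\lambda M(\theta).\tag{2}$$

By the lemma, $2\Lambda(\theta)/\theta^2$ tends to $-\infty$ as $\theta\downarrow0$, and tends to $1$ from above as $\theta\to\infty$. Hence
$$\kappa^2:=\max_{\theta>0}\frac{2\Lambda(\theta)}{\theta^2}>1.\tag{3}$$
By analyticity, the set $\Theta$ of maximizers is finite. Let $2q$ be the largest order to which $\kappa^2\theta^2/2-\Lambda(\theta)$ vanishes on $\Theta$, and put
$$\beta=\frac12-\frac1{2q}.$$
Thus $\beta=0$ when the maxima are nondegenerate.

### B. Algorithm

We keep the two steps of [9] and change the second critical value to
$$u_N(t)=\kappa\sqrt{2(\log N+\beta\log\log N+t)}.$$

- **Step I:** Reject $\mathbb H_0$ if $|L_0|>(1+\epsilon)\log_{1/\rho}N$, where $\epsilon>0$ is small and fixed.
- **Step II:** Otherwise, reject $\mathbb H_0$ if and only if $X_s^*>u_N(t)$.

By a union bound, the false alarm probability of Step I tends to zero.

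### C. Computation cost

Most pixels need not be read. Sampling columns in order to find long objects is an idea used for straight edges in [14].

Fix $\eta>0$ and mark every $\lceil\eta\log N\rceil$-th column. From each significant node $v$ of a marked column, run dynamic programming forwards and backwards until no significant continuation remains. This gives the heaviest significant chain of each length that starts at $v$, and of each length that ends at $v$. Combining the two lists gives the largest score and the largest length through $v$. Let $X^{(\eta)}$ be the largest score found.

Every chain of length at least $\lceil\eta\log N\rceil$ meets a marked column. For small $\eta$, the procedure therefore performs Step I exactly.

## III. Asymptotic properties

### A. Behavior under $\mathbb H_0$

**Theorem III.1.** *In each of the regimes (S) and (W), there is a constant $H\in(0,\infty)$ such that, for every $t\in\mathbb R$,*
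$$\mathbb P\big(X_s^*\le u_N(t)\big)\to\exp(-He^{-t}).$$
*Moreover, if $\hat\gamma$ is the maximizing chain, the distance from $|\hat\gamma|/\log N$ to the finite set $\{1/\Lambda(\theta):\theta\in\Theta\}$ tends to zero in probability.*

The constants $\kappa,\beta,H$ depend only on $x^*$ and $C$, and on $m$ in (S). The next statement follows at once from (3).

**Corollary III.2.** *If $0<\delta_2<\kappa^2-1$, then $\mathbb P\big(X_s^*>\sqrt{2(1+\delta_2)\log N}\big)\to1$.*

This contradicts [9, Theorem III.1]. In the proof given there, the substitution $z=y-\omega$ in an integral over $y>x^*$ is assigned the lower limit $x^*+\omega$. The correct limit is $x^*-\omega$, and the inequality that follows then fails.

Theorem III.1 needs no assumption on the maximizers in (3). For high thresholds, we can show that the $\log\log N$ term is absent.

**Proposition III.3.** *If $x^*$ is sufficiently large, depending on $C$ and in (S) on $m$, then $\beta=0$.*

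### B. Behavior under $\mathbb H_1$

The analogues of $\Lambda$ and $\kappa$ along the embedded chain are explicit:
$$\Lambda_\mu(\theta)=\mu\theta+\frac{\theta^2}2+\log\Phi(\theta+\mu-x^*),\qquad \kappa_\mu^2=\max_{\theta>0}\frac{2\Lambda_\mu(\theta)}{\theta^2}.$$

**Theorem III.4.** *Fix $\mu>0$ and $\alpha\in(0,1)$. Let $|\mathcal L^0|=L\le n$ with $L=N^{\alpha+o(1)}$, and let $u=u_N(t)$ with $t=o(\log N)$.*

1. *In both regimes, the following hold uniformly over $\mathcal L^0$. If $\alpha\kappa_\mu^2>\kappa^2$, then $\mathbb P_{\mathbb H_1}(X_s^*>u)\to1$, and the same holds for $X^{(\eta)}$ when $\eta$ is small enough. If $p_1>\rho^\alpha$ and $\epsilon$ is small enough, Step I rejects with probability tending to one.*
2. *In regime (W), there is a chain $\mathcal L^0$ of length $L$ with both of the following properties. If $\alpha\kappa_\mu^2<\kappa^2$, then $\mathbb P_{\mathbb H_1}(X_s^*>u)-\mathbb P_{\mathbb H_0}(X_s^*>u)\to0$. If $p_1<\rho^\alpha$, Step I rejects with probability tending to zero.*

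The sufficient condition for Step I is that of [9]. Take $t\to\infty$ slowly in regime (W). The sum of the type-I error and the worst-case type-II error then tends to zero if either inequality in part 1 holds, and to one if both are strictly reversed.

### C. Optimality of the computation cost

**Theorem III.5.** *Consider either regime, under $\mathbb H_0$.*

1. *If $0<\eta<\min_{\theta\in\Theta}1/\Lambda(\theta)$, then $\mathbb P(X^{(\eta)}=X_s^*)\to1$, and $X^{(\eta)}$ is computed in $O(N/\log N)$ expected operations.*
2. *Fix $t$. Any adaptive randomized algorithm that decides whether $X_s^*>u_N(t)$, with error probability tending to zero, reads at least $cN/\log N$ pixels in expectation.*

## IV. Numerical study

We evaluate the explicit bounds (2) at the parameters of [9], namely $C=1$ and $x^*=1.2816$, so that $p=0.1$. No simulation is involved.

| Regime | $\lambda$ | Lower bound on $\kappa^2$ | Upper bound on $\kappa^2$ |
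|---|---|---|---|
| (S), $m=10$ | $1+2\cos(\pi/11)$ | 1.31 | 1.48 |
| (W) | $3$ | 1.32 | 1.51 |

With ten rows, every $\delta_2<0.31$ thus gives a false alarm probability tending to one. The value used in [9] is $10^{-4}$.

Now let the chain cross a square image, so that $\alpha=1/2$. For $\mu=1.21$, the choice $\theta=0.6$ gives $\kappa_\mu^2>3.06>2\kappa^2$. Step II therefore detects every such chain when $\mu\ge1.21$. On the other hand, $\rho$ is at least the ten-row value $0.2691$ tabulated in [9], so Step I misses some chain whenever $\mu\le1.32$. In this example the scan is the more sensitive step, even after its critical value has been raised.

## V. Conclusion

The scan over significant chains has a Gumbel null law, governed by chains of length of order $\log N$. These chains outscore the brightest single pixel by a constant factor, which forces a larger critical value. Their length is also what allows the statistic to be computed from a vanishing fraction of the image.

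We have not decided whether $\beta=0$ for every threshold. We have also not treated $m\to\infty$ with $m=O(\log n)$, or wide images with $p\ge p_c$.

## Appendix A. Cuts of a geodesic

We use Harris' inequality [15]: under a product measure, two increasing events, or two decreasing events, are positively correlated. Given the values on a significant chain $\gamma$, the event that $\gamma$ is a geodesic is decreasing in the remaining values. Hence, for every increasing event $E$ determined by the values off $\gamma$,
$$\mathbb P\big(E,\ \gamma\text{ geodesic}\mid X|_\gamma\big)\le\mathbb P(E)\,\mathbb P\big(\gamma\text{ geodesic}\mid X|_\gamma\big).\tag{4}$$

Let $\gamma=(\gamma_1,\dots,\gamma_k)$ be significant. Let $A_j$ be the set of nodes of column $j$ reached from $\gamma_1$ by a significant chain. Let $B_j$ be the set of nodes of column $j$ from which a significant chain reaches $\gamma_k$. A column $1<j<k$ is a *cut* of $\gamma$ if

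- (a) no other node of column $j$ within $2C$ rows of $\gamma_j$ is significant, and
- (b) all nodes of $A_{j-1}$ and $B_{j+1}$ lie within $C$ rows of $\gamma_j$.

At a cut, $A_j=B_j=\{\gamma_j\}$. Given that $\gamma$ is significant, the absence of cuts from a set of columns is an increasing event of the values off $\gamma$.

**Lemma A.1.** *There is $\delta>0$ such that, for every chain $\gamma$ and every interval $\mathcal J$ of $\ell$ interior columns,*
$$\mathbb P(\text{no cut in }\mathcal J\mid\gamma\text{ significant})\le Ke^{-\delta\ell}.$$
*For small $p$, this probability is also at most $(K_0p)^{\ell/12}$, where $K_0$ depends only on $C$.*

*Proof.* A *branch* is a significant chain in the columns of $\gamma$, disjoint from $\gamma$, with an end node within $2C$ rows of the node of $\gamma$ in the same column. Its *shadow* is its interval of columns, enlarged by one column on each side.

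A column $j$ that lies in no shadow is a cut. Indeed, a failure of (a) gives a branch with one node. If $A_{j-1}$ contains a node off $\gamma$, then a significant chain from $\gamma_1$ to that node is a branch after its last visit to $\gamma$. The same applies to $B_{j+1}$.

For an interval $D$ of $r$ columns, let $E_D$ be the event that some branch occupies exactly these columns. It is increasing and depends only on the columns in $D$. By (1),
$$\mathbb P(E_D)\le\pi_r:=\min\{Ke^{-cr},\,1-(1-p)^{8C}\}.$$
By Harris' inequality, each column lies in no shadow with probability at least $2\zeta:=\prod_{r\ge1}(1-\pi_r)^{r+2}>0$.

Fix $r_0$, and call a column *free* if it lies in no shadow of a branch of length at most $r_0$. These events are independent for columns spaced $2r_0+1$ apart. Apply Hoeffding's inequality in each residue class. Except with probability exponentially small in $\ell$, at least $\zeta\ell$ columns of $\mathcal J$ are free.

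If $\mathcal J$ has no cut, the free columns are covered by shadows of longer branches. A finite family of intervals has a disjoint subfamily covering at least half of its union, and a shadow is at most three times as long as its branch. So there are disjoint intervals $D$, each longer than $r_0$ and each meeting or adjacent to $\mathcal J$, with total length at least $\zeta\ell/6$, for which all the $E_D$ occur. By independence and a union bound, this has probability at most
$$e^{-c\zeta\ell/12}\prod_D\big(1+Ke^{-c|D|/2}\big)\le\exp\Big(-\frac{c\zeta\ell}{12}+K\sum_{r>r_0}(\ell+r+1)e^{-cr/2}\Big).$$
Taking $r_0$ large proves the first claim.

For the second, use $\mathbb P(E_D)\le(8Cp)^r$ and apply the same covering argument to all $\ell$ columns and all branches. This gives the bound $(8Cp)^{\ell/12}\exp\big(\sum_{r\ge1}(\ell+r+1)(8Cp)^{r/2}\big)$. ∎

## Appendix B. Proof of Lemma II.2 and a tail estimate

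**Existence and bounds.** Splitting a geodesic into two parts gives $Z_{k+\ell}(\theta)\le KZ_k(\theta)Z_\ell(\theta)$. So $\Lambda$ exists, and it is convex as a limit of convex functions.

There are $\lambda^{k+o(k)}$ chains in $\Gamma_k$, which gives $e^\Lambda\le\lambda M$. A significant chain is a geodesic if the at most $2C$ other successors of each of its nodes are insignificant. This gives $e^\Lambda\ge\lambda(1-p)^{2C}M$. Both bounds hold for all real $\theta$, so $\Lambda$ is finite and continuous.

For the remaining bound, fix two adjacent rows and choose the larger of the two values $X,X'$ in each column after the first. If this chain is significant, the geodesic with the same ends is at least as heavy. Hence, for $\theta\ge0$,
$$e^{\Lambda(\theta)}\ge\mathbb E\big[e^{\theta\max(X,X')};\max(X,X')>x^*\big]\ge2(1-p)M(\theta)+pM(\theta).$$
Finally, $Z_k(0)$ is the expected number of reachable end nodes, of which there are at most $2Ck+1$. Thus $\Lambda(0)=\log\rho$.

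**Renewal identity.** We shall also need to follow the two ends of a geodesic. Fix $R\ge2$. Let $f$ be a function of the first $R$ nodes of $\gamma$ and the values in columns $\le R$. Let $g$ be a function of the last $R$ nodes and the values in columns $>k-R$. Both take values in $[0,1]$ and are invariant under translations of $\mathbb V$. Define $Z_k^{f,g}$ by inserting $fg$ in the expectation defining $Z_k$.

Split $\gamma$ at all its cuts in $[R,k-R]$. This gives a head, some middle pieces and a tail. To the piece between successive cuts $j<j'$ we assign the columns $j+1,\dots,j'$, including their weights and condition (a) at $j'$. Since $A_j=B_j=\{\gamma_j\}$ at each cut, the conditions separate as follows.

- The part of (b) concerning $A_{j'-1}$, and the part concerning $B_{j+1}$, can be checked on the subchain from $\gamma_j$ to $\gamma_{j'}$.
- A column between $j$ and $j'$ is a cut of $\gamma$ exactly when it is a cut of this subchain.
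- The chain $\gamma$ is a geodesic exactly when all the subchains, including the head and the tail, are geodesics.

The first two statements have the evident analogues for the head and the tail. Different pieces thus involve disjoint sets of columns. The head determines $f$, and the tail determines $g$. By independence,
$$\sum_{k\ge2R}Z_k^{f,g}(z)s^k=G(s,z)+U^f(s,z)^{\top}\big(\mathrm{Id}-F(s,z)\big)^{-1}V^g(s,z).\tag{5}$$
Here $U^f,F,V^g$ are the generating functions of heads, middle pieces and tails, and $G$ accounts for chains with no cut in $[R,k-R]$. In (S), the vectors and matrices are indexed by the rows of the cut nodes. In (W), they are scalars, by vertical translation invariance.

By (4) and Lemma A.1, the coefficients of $s^\ell$ in $G,U^f,F,V^g$ have modulus at most $K_Re^{-\delta\ell}Z_\ell(\operatorname{Re}z)$. All four functions are therefore analytic in the region $|s|<e^{\delta-\Lambda(\operatorname{Re}z)}$.

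**The leading pole.** Fix a real $\theta$ and put $s_0=e^{-\Lambda(\theta)}$. Each allowed step gives a middle piece of length one, which contributes $(1-p)^dsM(z)$ to $F$ for some $d\le4C$. Hence $F(s,\theta)$ is irreducible for $s>0$. Let $\chi(s)$ be its Perron eigenvalue, so that $\chi'>0$. For $f=g=1$, the vectors $U,V$ are positive, and the series in (5) has radius of convergence $s_0$. It follows that $\chi(s_0)=1$.

The diagonal entries of $F(s,\theta)$ have positive coefficients of both $s$ and $s^2$. For $s^2$, take a horizontal piece whose middle column has a second, lighter significant node in an adjacent row. Therefore $F(s,\theta)$ has spectral radius below one when $|s|\le s_0$ and $s\ne s_0$. In this closed disc, the only zero of $\det(\mathrm{Id}-F(s,\theta))$ is thus $s_0$, and it is simple.

By Rouché's theorem, for complex $z$ near $\theta$ there is exactly one zero $s(z)$ in a slightly larger disc. It is analytic in $z$ and equals $e^{-\Lambda(z)}$ for real $z$. So $\Lambda$ is analytic, and the residue theorem gives
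$$Z_k^{f,g}(z)=e^{k\Lambda(z)}\big(b^{f,g}(z)+O(e^{-ck})\big)\quad\text{for } z\text{ near }\theta.\tag{6}$$
The function $b^{f,g}$ is analytic. With $\Pi$ the Perron projection of $F(s_0,\theta)$,
$$b^{f,g}(\theta)=\frac{U^f(s_0,\theta)^\top\,\Pi\,V^g(s_0,\theta)}{s_0\chi'(s_0)},\qquad b^{1,1}(\theta)>0.\tag{7}$$

The ratio $M(\theta+i\omega)/M(\theta)$ is the characteristic function of a density, so its modulus is at most $1-c\min(\omega^2,1)$. Using the pieces of length one, we obtain, for $s_1$ near $s_0$ and $|s|\le s_1$, the entrywise bound
$$|F(s,\theta+i\omega)|\le F(s_1,\theta)-c\min(\omega^2,1)\,\mathrm{Id}.$$
The spectral radius is then at most $\chi(s_1)-c\min(\omega^2,1)$.

For small $\omega$, take $s_1=s_0+c'\omega^2$ with $c'$ small. This shows $|s(\theta+i\omega)|\ge s_0+c'\omega^2$, and hence $\Lambda''(\theta)>0$. Lemma II.2 is proved. ∎

Taking $s_1$ slightly above $s_0$ in the same bound, we also get from (5)
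$$Z_k^{f,g}(\theta+i\omega)=O\big(e^{k(\Lambda(\theta)-c)}\big)\tag{8}$$
for $\omega$ in any compact set not containing $0$. Both (6) and (8) are locally uniform in $\theta$. In particular, $Z_k(\theta)\le Ke^{k\Lambda(\theta)}$ on compact sets.

Put $I(a)=\sup_{\theta\ge0}(a\theta-\Lambda(\theta))$. The next lemma is an estimate of Bahadur–Rao type [16].

**Lemma B.1.** *Locally uniformly in $\theta>0$, with $a=\Lambda'(\theta)$,*
$$\sum_{\gamma\in\Gamma_k}\mathbb E\big[fg;\ \gamma\text{ geodesic},\ W(\gamma)>ak\big]=\frac{b^{f,g}(\theta)+o(1)}{\theta\sqrt{2\pi k\Lambda''(\theta)}}\,e^{-kI(a)}.\tag{9}$$
*Also, for all $k\ge1$ and all real $w$,*
$$\sum_{\gamma\in\Gamma_k}\mathbb P\big(\gamma\text{ geodesic},\ W(\gamma)>w\big)\le Kk^{-1/2}e^{k\Lambda(\theta)-\theta w}.\tag{10}$$

*Proof.* Define the measure
$$\sigma_k(dy)=e^{-k\Lambda(\theta)}\sum_{\gamma\in\Gamma_k}\mathbb E\big[fg\,e^{\theta W(\gamma)};\ \gamma\text{ geodesic},\ W(\gamma)-ak\in dy\big].$$
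The left side of (9) equals $e^{-kI(a)}\int_{y>0}e^{-\theta y}\sigma_k(dy)$.

By (6), the Fourier transform of $\sigma_k$ is $O(e^{-ck\omega^2})$ near $0$, and its value at $\omega/\sqrt k$ tends to $b^{f,g}(\theta)e^{-\Lambda''(\theta)\omega^2/2}$. By (8), it is exponentially small on compact sets away from $0$. Fourier inversion therefore gives
$$\sqrt{2\pi k\Lambda''(\theta)}\int\varphi\,d\sigma_k\to b^{f,g}(\theta)\int\varphi(y)\,dy$$
for every continuous integrable $\varphi$ with compactly supported Fourier transform.

The function $e^{-\theta y}1_{\{y>0\}}$ has majorants and minorants of this kind whose integrals are arbitrarily close [17]. This proves (9). The argument applies along any sequence $\theta_k\to\theta$, which gives local uniformity. The same Fourier bounds show that all translates of a fixed majorant have $\sigma_k$-integral at most $Kk^{-1/2}$. This proves (10). ∎

## Appendix C. Proof of Theorem III.1

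**Step 1: Geodesics with a high score.** Let $u\to\infty$ and put
$$\nu_k=\sum_{\gamma\in\Gamma_k}\mathbb P\big(\gamma\text{ geodesic},\ X(\gamma)>u\big),\qquad J(y)=yI(y^{-1/2})=\sup_{\theta\ge0}\big(\theta\sqrt y-y\Lambda(\theta)\big).$$
Taking $\theta=1/(\kappa^2\sqrt y)$ shows that $J(y)\ge1/(2\kappa^2)$. Since $\Lambda'(\theta)=\kappa^2\theta$ on $\Theta$, equality holds exactly on
$$\mathcal Y=\{(\kappa^2\theta)^{-2}:\theta\in\Theta\}.$$
The derivative of $I(a)-a^2/(2\kappa^2)$ at $a=\Lambda'(\theta)$ is $\theta-\Lambda'(\theta)/\kappa^2$. As $\Lambda''>0$, the zeros of $J-1/(2\kappa^2)$ have the same orders as the corresponding zeros of $\kappa^2\theta^2/2-\Lambda(\theta)$.

For every neighborhood $\mathcal O$ of $\mathcal Y$,
$$\sum_{k:\,k/u^2\notin\mathcal O}\nu_k=O\big(e^{-(1+c)u^2/(2\kappa^2)}\big).\tag{11}$$
For small $k/u^2$, this follows from $\nu_k\le(2C+1)^ke^{-u^2/2}$ and $\kappa>1$. For large $k/u^2$, use $\nu_k\le Z_k(0)\le K\rho^k$. On the remaining compact range, use $\nu_k\le Z_k(\theta)e^{-\theta u\sqrt k}$ with finitely many values of $\theta$.

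Fix $c_0$ with $\mathcal Y\subset(c_0,1/c_0)$. Call a chain *admissible* if it is significant and its length lies in $[c_0u^2,u^2/c_0]$. A *hit* is an admissible geodesic with score above $u$. Let $\nu(u)$ be the expected number of hits per starting node.

Near $\mathcal Y$, (9) shows that $\nu_k$ is asymptotic to $u^{-1}e^{-u^2J(k/u^2)}$ times a positive continuous function of $k/u^2$. By Laplace's method, a zero of order $2q'$ contributes to $\nu(u)$ a term asymptotic to a positive constant times $u^{1-1/q'}e^{-u^2/(2\kappa^2)}$. Thus, for some $H_1>0$,
$$\nu(u)\sim H_1u^{2\beta}e^{-u^2/(2\kappa^2)}.\tag{12}$$

**Step 2: A hit can be improved only near its ends.** A *leader* is a hit that meets no admissible chain of larger score. Distinct leaders are disjoint.

Fix $\theta\in\Theta$ and put $a=\Lambda'(\theta)>0$. Let $k,u\to\infty$ with $u/\sqrt k=\Lambda'(\theta_k)\to a$. Let $\mathbb Q$ be the probability measure on pairs (chain, image) proportional to $\sum_{\gamma\in\Gamma_k}\mathbb P(\,\cdot\,;\gamma\text{ is a hit})$. By (9) and (10), $\bar a:=W(\gamma)/k\to a$ in $\mathbb Q$-probability.

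An *entry arm at $d$* is a significant chain, disjoint from $\gamma$, that can be followed by $\gamma_{d+1}$. An *exit arm at $d$* is one that can follow $\gamma_{k-d}$. Put $\varepsilon=ac_0/(4+4c_0)$. Let $\mathcal G_B$ be the event that $\bar a\le a+\varepsilon$ and that, for all $0\le d<k$,

- (i) the first $d$ nodes of $\gamma$ have total weight at least $(a-\varepsilon)d-B$, and so do the last $d$ nodes;
- (ii) every entry or exit arm at $d$ has both length and weight at most $\varepsilon d+B$.

We claim that
$$\lim_{B\to\infty}\limsup_{u\to\infty}\mathbb Q(\mathcal G_B^c)=0.\tag{13}$$

For (i), split $\gamma$ into two geodesics of lengths $d$ and $k-d$. Apply (10) to the second, and divide by (9). For a small fixed $\tau>0$, Markov's inequality bounds the probability of failure at $d$ by
$$K\sqrt{\frac k{k-d}}\;e^{-d\Lambda(\theta_k)}Z_d(\theta_k-\tau)\,e^{\tau((a-\varepsilon)d-B)}\le K\sqrt{d+1}\;e^{-\tau B-\tau\varepsilon d/2}.$$

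For (ii), failure is an increasing event of the values off $\gamma$. By (4), it suffices to bound its probability under $\mathbb P$. The largest length of an arm has an exponential tail by (1). So does the largest weight, since $\Lambda(0)<0$ gives $\sum_rZ_r(\tau)<\infty$ for small $\tau>0$. The probability of failure at $d$ is thus at most $Ke^{-c(\varepsilon d+B)}$. Summing over $d$ proves (13).

Suppose that $\mathcal G_B$ holds and that an admissible chain $\gamma'$ of length $k'$ meets $\gamma$. Let $\gamma_{d+1}$ and $\gamma_{k-d'}$ be the first and last common nodes. Replacing the part of $\gamma'$ between them by the corresponding part of $\gamma$ cannot lower its weight. Hence
$$W(\gamma')-W(\gamma)\le-(a-2\varepsilon)(d+d')+4B.$$
On the other hand, $X(\gamma')>X(\gamma)$ is equivalent to
$$W(\gamma')-W(\gamma)>\frac{\bar a\,(k'-k)}{1+\sqrt{k'/k}}.\tag{14}$$
Since $k'-k\ge-(d+d')$ and $\sqrt{k'/k}\ge c_0$, the right side is at least $-(a-3\varepsilon)(d+d')$. So a larger score forces $d+d'\le4B/\varepsilon$, and both arms of $\gamma'$ then have length at most $5B$. Fix an integer $R\ge2$ larger than these two bounds.

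**Step 3: The probability of being a leader converges.** Consider replacing the first $d<R$ nodes of $\gamma$ by an entry arm of length $e<R$, possibly empty, with $(d,e)\ne(0,0)$. Define the gain of this change as
$$(\text{weight added})-(\text{weight removed})-\tfrac a2(e-d).$$
Let $Y^-$ be the largest gain. Define $Y^+$ in the same way at the other end, and put $f=1\{Y^-<0\}$ and $g=1\{Y^+<0\}$.

For such bounded changes, the right side of (14) is $\frac a2(k'-k)+o(1)$ in $\mathbb Q$-probability. Fix $\zeta>0$. On $\mathcal G_B\cap\{|Y^-|>\zeta,\ |Y^+|>\zeta\}$, apart from an event of vanishing probability, $\gamma$ is therefore a leader exactly when $fg=1$.

By (9), $\mathbb Q(|Y^-|\le\zeta)$ tends to $b^{f_\zeta,1}(\theta)/b^{1,1}(\theta)$, where $f_\zeta=1\{|Y^-|\le\zeta\}$. Each gain is a nonconstant affine function of Gaussian variables, so $Y^-\ne0$ almost surely. By (7) and dominated convergence, this limit vanishes as $\zeta\to0$. The same holds for $Y^+$. Using (9) once more,
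$$\limsup_{u\to\infty}\Big|\mathbb Q(\gamma\text{ is a leader})-\frac{b^{f,g}(\theta)}{b^{1,1}(\theta)}\Big|\le\limsup_{u\to\infty}\mathbb Q(\mathcal G_B^c).$$
By (13), $\mathbb Q(\gamma\text{ is a leader})$ converges to a limit depending only on $\theta$.

Let $\nu^*(u)$ be the expected number of leaders per starting node. Summing over $k$ as in Step 1, we conclude that $\nu^*(u)/\nu(u)\to h$ for some $h\in[0,1]$.

**Step 4: The limit $h$ is positive.** An admissible chain with score above $u$ has the same ends as some hit. Hence, by (4), for every chain $\gamma$ and node $v$,
$$\mathbb P\big(\gamma\text{ is a hit, and an admissible chain from } v\text{ avoiding }\gamma\text{ has score}>u\big)\le K\nu(u)\,\mathbb P(\gamma\text{ is a hit}).\tag{15}$$
With $\mathbb Q$-probability $1-O(u^4\nu(u))$, no such second chain starts within distance $Ku^2$ of $\gamma$. In that case, the best-scoring admissible chain that meets $\gamma$ is a leader. On $\mathcal G_B$, Step 2 places the ends of this leader within distance $KR$ of those of $\gamma$.

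For large fixed $B$, we have thus assigned a leader to at least half of the hits, in expectation. A geodesic is determined by its ends, so each leader is assigned to a bounded number of hits. Translation invariance gives $\nu^*(u)\ge c\,\nu(u)$, and so $h>0$.

**Step 5: Poisson approximation.** Take $u=u_N(t)$. By (12),
$$N\nu^*(u)\to He^{-t},\qquad H=hH_1(2\kappa^2)^\beta.$$
Let $\xi_v$ indicate that a leader starts at $v$. It depends only on nodes within distance $Ku^2$ of $v$. Since leaders are disjoint, (15) gives $\mathbb E\xi_v\xi_{v'}\le K\nu(u)^2$ for $v\ne v'$.

We use [18, Theorem 1]. If each $\xi_v$ is independent of the family of indicators outside a neighborhood $\mathcal N_v$, then
$$\Big|\mathbb P\Big(\sum_v\xi_v=0\Big)-e^{-\sum_v\mathbb E\xi_v}\Big|\le\sum_v\sum_{v'\in\mathcal N_v}\mathbb E\xi_v\,\mathbb E\xi_{v'}+\sum_v\sum_{v'\in\mathcal N_v\setminus\{v\}}\mathbb E\xi_v\xi_{v'}.$$
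For $v$ ranging over $\mathcal S$, the right side is $O(Nu^4\nu(u)^2)=o(1)$. So the probability that no leader starts in $\mathcal S$ tends to $\exp(-He^{-t})$.

In both regimes, only $o(N)$ nodes of $\mathcal S$ lie within distance $Ku^2$ of $\mathbb V\setminus\mathcal S$. With probability tending to one, no hit starts at such a node. By (11), with probability tending to one, every significant chain starting in $\mathcal S$ with score above $u$ is admissible. On these two events, the following are equivalent:

- $X_s^*>u$;
- a leader starts in $\mathcal S$;
- a hit starts in $\mathcal S$.

Indeed, a hit starting in $\mathcal S$ lies inside $\mathcal S$. If $X_s^*>u$, all admissible chains meeting $\hat\gamma$ lie inside $\mathcal S$, so $\hat\gamma$ is a leader. This proves the limit law.

Finally, (11) gives $\mathbb P(X_s^*>u,\ |\hat\gamma|/u^2\notin\mathcal O)\to0$. Let $t\to-\infty$, and note that $2\kappa^2(\kappa^2\theta)^{-2}=1/\Lambda(\theta)$ on $\Theta$. This proves the claim about $|\hat\gamma|$. ∎

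## Appendix D. Proof of Proposition III.3

In this proof, constants do not depend on $x^*$. Evaluating the lower bound in (2) at $x^*+1$ gives $\kappa^2-1\ge c/(x^*)^2$ for large $x^*$.

Let $\theta\in\Theta$. The upper bound in (2) gives $\lambda\Phi(\theta-x^*)>1$, so $\theta\ge x^*-K$. The entire function $\Phi$ has bounded derivative on the strip $|\operatorname{Im}z|\le1$. Hence $|M(z)|\ge cM(\operatorname{Re}z)$ on a disc of fixed radius about $\theta$.

Put $y=sM(z)$, and let $|y|\le1$. The middle pieces of length one contribute $y\mathsf A+O(p)$ to $F$. By Lemma A.1, those of length $\ell\ge2$ contribute at most $K^\ell(K_0p)^{(\ell-1)/12}$. Thus $F=y\mathsf A+O(p^{1/12})$, uniformly on the disc.

By Rouché's theorem, $\det(\mathrm{Id}-F)$ has a unique zero $y(z)$ near $1/\lambda$. It is analytic and equals $1/\lambda+O(p^{1/12})$. For real $z$, the number $e^{-\Lambda(z)}M(z)$ is a zero, and (2) places it within $O(p)$ of $1/\lambda$. Hence $\Lambda=\log M-\log y$. Cauchy's estimate and the concavity of $\log\Phi$ give
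$$\Lambda''(\theta)=(\log M)''(\theta)+O(p^{1/12})\le1+O(p^{1/12}).$$
Since $p\le e^{-(x^*)^2/2}$, this is less than $\kappa^2$ for large $x^*$. Therefore $q=1$. ∎

## Appendix E. Proof of Theorem III.4

**Part 1.** Let $\theta$ attain the maximum defining $\kappa_\mu^2$. Put $a=\Lambda_\mu'(\theta)=\kappa_\mu^2\theta$ and $k=\lfloor(u/a)^2\rfloor+1$. Apply Cramér's theorem to the law of a significant pixel of $\mathcal L^0$. A given stretch of $k$ nodes is significant and has weight at least $ak$ with probability
$$e^{-k(a\theta-\Lambda_\mu(\theta))+o(k)}=N^{-\kappa^2/\kappa_\mu^2+o(1)}.$$
Such a stretch has score above $u$. There are $N^{\alpha-o(1)}$ disjoint stretches, so one of them succeeds with probability tending to one when $\alpha\kappa_\mu^2>\kappa^2$. It meets a marked column if $\eta<2\kappa^2/a^2$.

For Step I, use stretches of length $k=\lfloor(1+\epsilon)\log_{1/\rho}N\rfloor+1$, each significant with probability $p_1^k$.

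**Part 2.** Let $\mathcal L^0$ start in the first row and move exactly $C$ rows per column, reversing direction only when it would leave the image. A chain with two nodes on one straight stretch of $\mathcal L^0$ must follow that stretch between them, because the slope is the largest allowed.

Since $m/\log N\to\infty$, a chain of length $k\le K\log N$ meets at most two stretches. It therefore splits into at most five consecutive parts, each contained in $\mathcal L^0$ or disjoint from it. If the chain meets $\mathcal L^0$, there are at most $KLk^{O(1)}$ choices for the end nodes and types of the parts.

Fix such a choice and $\theta\ge0$. The largest significant weights of the parts are independent, since the parts occupy disjoint columns. A part of length $r$ on $\mathcal L^0$ has exponential moment $e^{r\Lambda_\mu(\theta)}$. A part off $\mathcal L^0$ involves only null pixels, so its exponential moment is at most $Z_r(\theta)\le Ke^{r\Lambda(\theta)}$. Hence the probability that a significant chain of length $k$ meets $\mathcal L^0$ and has weight above $w$ is at most
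$$KLk^{O(1)}\exp\big(k\max\{\Lambda(\theta),\Lambda_\mu(\theta)\}-\theta w\big),\tag{16}$$
uniformly for bounded $\theta$.

With $\theta=0$, the bound is $KLk^{O(1)}\max(\rho,p_1)^k$, with no condition on the weight. If $p_1<\rho^\alpha$, it tends to zero at $k=\lceil\log_{1/\rho}N\rceil$. A longer chain meeting $\mathcal L^0$ contains a subchain of this length that also meets it. Chains avoiding $\mathcal L^0$ behave as under $\mathbb H_0$, so the claim for Step I follows. For every $\mu$, the same bound rules out chains longer than $K\log N$ that meet $\mathcal L^0$, if $K$ is large.

Now put $\bar\kappa=\max(\kappa,\kappa_\mu)$. For $cu^2\le k\le K\log N$, take $w=u\sqrt k$ and $\theta=u/(\bar\kappa^2\sqrt k)$ in (16). The result is at most $KLk^{O(1)}e^{-u^2/(2\bar\kappa^2)}$. For $k<cu^2$ with $c$ small, a direct union bound and $\kappa>1$ give
$$Lk(2C+1)^ke^{-(u-\mu\sqrt k)^2/2}\le Le^{-u^2/(2\kappa^2)}.$$

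Summing over $k$, the probability that a significant chain meeting $\mathcal L^0$ has score above $u$ is at most $N^{\alpha-\kappa^2/\bar\kappa^2+o(1)}+o(1)$. This tends to zero when $\alpha\kappa_\mu^2<\kappa^2$, since also $\alpha<1$.

Couple the two hypotheses by adding $\mu$ on $\mathcal L^0$ to a null image. The event $\{X_s^*>u\}$ is increasing, and it can change only through such a chain. ∎

## Appendix F. Proof of Theorem III.5

**Part 1.** By Theorem III.1, $\hat\gamma$ meets a marked column with probability tending to one. There are at most $N/(\eta\log N)$ nodes in marked columns. The work at such a node is $O(1+r^2)$, where $r$ is the largest length of a significant chain starting or ending there. By (1), this has bounded expectation.

**Part 2.** Let $u=u_N(t)$, and let $\psi$ indicate that some admissible chain of $\mathbb V$ starting in $\mathcal S$ has score above $u$. Equivalently, a hit starts in $\mathcal S$. Let $\psi'$ be the output of the algorithm. By Step 5 of Appendix C, $\mathbb P(\psi\ne\psi')\to0$ and $\operatorname{Var}\psi$ has a positive limit. Hence $\operatorname{Cov}(\psi,\psi')\ge c$ for large $N$.

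We use the two-function inequality of O'Donnell, Saks, Schramm and Servedio [19]:
$$\operatorname{Cov}(\psi,\psi')\le\sum_v\mathbb P(v\text{ is read})\,\mathbb P(\text{resampling }X_v\text{ changes }\psi).\tag{17}$$
Their argument applies to continuous variables, as we recall. Fix the algorithm's random bits, and let $v_1,\dots,v_T$ be the pixels it reads in $X$. Let $X^j$ agree with $X$ at $v_{j+1},\dots,v_T$ and with an independent copy elsewhere. The covariance equals $\mathbb E[\psi'(X)(\psi(X^0)-\psi(X^T))]$. Given the first $j-1$ answers and $T\ge j$, the pair $(X^{j-1},X^j)$ is distributed as a null image and its resampling at $v_j$. Telescoping gives (17).

If resampling $X_v$ changes $\psi$, then $v$ lies on a hit in the image where $\psi=1$. By translation invariance, this has probability at most $Ku^2\nu(u)\le K(\log N)/N$. Thus (17) gives $\sum_v\mathbb P(v\text{ is read})\ge cN/\log N$. ∎
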